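\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}
\usepackage{algorithm}
\usepackage{algpseudocode}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{assumption}{Assumption}

\newcommand{\E}{\mathbb{E}}
\newcommand{\TT}{\mathbb{T}}
\newcommand{\cR}{\mathcal{R}}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\cZ}{\mathcal{Z}}
\newcommand{\eps}{\varepsilon}
\newcommand{\one}{\mathbf{1}}
\DeclareMathOperator{\KL}{KL}

\title{The exact recovery threshold for multivariate community\\ Hawkes models of temporal networks}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
An event in a temporal network can trigger further events, both between the same two nodes and on neighboring node pairs. The multivariate community Hawkes (MULCH) model combines this dependence with a stochastic block model. It is usually fitted by spectral clustering followed by node-wise likelihood refinement, but the accuracy that timestamps make possible has not been known.

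We determine the optimal misclustering rate of the model, with all six types of excitation and any fixed number of communities, when each of the $n$ nodes takes part in order $\log n$ events. The rate is $n^{-I_*+o(1)}$, where $I_*$ solves a variational problem over finite graphs. Exact recovery is possible if $I_*>1$ and impossible if $I_*<1$. A polynomial-time algorithm attains the rate when the parameters are known. The answer differs in kind from the one for independent node pairs: the threshold is in general \emph{not} given by the test of one label with all other labels revealed. With two symmetric communities, the exponent of that test can exceed $I_*$ by an arbitrarily large factor. For every $k$ there are stable models in which the true labels are more likely than every alternative that changes at most $k$ nodes, and yet no estimator recovers them.
\end{abstract}

\section{Introduction}

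Messages, payments and disputes between states are often recorded as relational events, each with a sender, a receiver and a timestamp. A standard way to model such data is to assign the nodes to latent communities and to generate the events from Hawkes processes whose parameters depend on those communities. In the CHIP model of \citet{arastuie}, different node pairs evolve independently. The MULCH model of \citet{soliman} lets an event also excite the pairs that share a node with it. It is the most flexible named member of the class of dependent community Hawkes (DCH) models of \citet{zhao}.

Communities in these models are estimated in two stages. Spectral clustering is applied to aggregate counts, and each label is then refined by maximizing the likelihood of the timestamps with the other labels held fixed. \citet{zhao} bounded the error of the first stage under dependence. Their bound has a failure probability that includes a term $\kappa(n)T^{-1/6}$, with $\kappa(n)$ unspecified, so it describes a fixed network observed for a long time $T$. The second stage is supported by experiments and by analogy with the stochastic block model. There, recovering all labels is no harder than recovering each label when an oracle reveals the others.

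The following example suggests that the analogy can break down. Two departments communicate mostly internally. An employee $i$ of the first department and an employee $j$ of the second fall into an unusually long exchange. It prompts $i$ to correspond with the colleagues of $j$, and $j$ with the colleagues of $i$, until each of them is equally active in both departments. The record then shows clearly that $i$ and $j$ belong to different departments, but not who belongs to which. An oracle that reveals the label of $j$ settles the label of $i$. Without the oracle, both are lost.

We show that this mechanism can decide whether exact recovery is possible, and that its extension to larger groups of nodes is the only additional obstruction.

\subsection{Our Contributions}

\textit{First, we find the optimal misclustering rate and the exact recovery threshold} of the MULCH model at logarithmic degree (Theorem~\ref{thm:main}). The lower bounds apply to every estimator that uses all timestamps. The matching upper bound is attained by spectral clustering followed by a likelihood refinement that relabels small groups of nodes together. To our knowledge, this is the first sharp recovery threshold for a relational event model with excitation between different pairs of nodes.

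\textit{Second, we show that the single-node oracle gives the wrong threshold} (Theorem~\ref{thm:gap}). The gap is unbounded already in a stable, symmetric, two-community model with exponential kernels. Moreover, no fixed group size gives the right threshold for all MULCH models.

The upper bound rests on one inequality. Hawkes intensities are affine in the past, and the relative entropy of point processes is convex in the intensities. The cost of any rare event around a few nodes is therefore bounded below by a functional of its \emph{mean} event densities. This replaces the leave-one-out arguments used for independent edges. Those are unavailable here, because deleting the events of a node does not delete the events that they triggered.

\subsection{Background Literature and Related Work}

\paragraph{Stochastic Block Model:}
The exact recovery threshold is due to \citet{abh} and \citet{mns} for two communities and to \citet{as} in general. \citet{zz} found the optimal misclustering rate, and \citet{gao} attained it by spectral clustering and refinement, a design that we follow. The theory has been extended to labeled edges \citep{yun}, weighted edges \citep{xjl}, and general interaction spaces that include time series \citep{adl}. In all these works the node pairs are independent given the labels, and the exponent is that of a single-node test. This principle is known as local-to-global amplification \citep{abbe}. It can fail in geometric models when the network splits into spatially separated pieces \citep{akl}. In our setting the nodes are exchangeable and there is no geometry.

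\paragraph{Hawkes Process:}
We use the cluster representation of \citet{ho} and the Poisson embedding of \citet{bm}. Entropy costs of the type used below appear in the large deviation theory of Hawkes processes, for example in \citet{zhu} and \citet{gz}. Bounding rare events through the relative entropy of a conditioned law is the method of \citet{de}.

\paragraph{Related Work:}
\citet{arastuie} proved consistency of spectral clustering for CHIP, and \citet{zhao} treated the DCH class. Both error bounds decay polynomially in the number of events per node. Likelihood refinement is used without a guarantee by \citet{soliman} for MULCH, and by \citet{zhao} for their self and reciprocal excitation (SR) model.

\section{The Multivariate Community Hawkes (MULCH) Model}
\label{sec:model}

The labels $z_1,\dots,z_n$ are drawn independently from a distribution $\pi$ on $\{1,\dots,K\}$, where $K\ge2$ and every $\pi_a$ is positive. The network starts empty and is observed on $[0,T]$. The model parameters, including $K$ and $T$, are fixed as $n\to\infty$. We put
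\[
d=\log n,\qquad \rho=d/n .
\]
The letters $c$ and $C$ denote positive constants that do not depend on $n$.

An unordered pair of distinct nodes is a \emph{dyad}. Let $\TT=[0,T]\times\{+,-\}$, and identify functions on $\TT$ with $\mathbb R^2$-valued functions of time. The events of the dyad $\{i,j\}$ form a point measure $N_{ij}$ on $\TT$, where $+$ marks an event from $i$ to $j$. The symbol $\dagger$ exchanges the two directions, so $N_{ji}=N_{ij}^\dagger$. Write $N^z_{i,b}=\sum_{j:z_j=b}N_{ij}$. If $z_i=a$ and $z_j=b$, the conditional intensity of $N_{ij}$ is
\begin{equation}
\label{eq:model}
\lambda^z_{ij}=\rho\, m_{ab}+H_{ab}*N_{ij}
+\frac1n\,G_{ab}*(N^z_{i,b}-N_{ij})
+\frac1n\big(G_{ba}*(N^z_{j,a}-N_{ji})\big)^\dagger ,
\end{equation}
where $*$ is convolution over strictly earlier times and
\[
m_{ab}=\begin{pmatrix}M_{ab}\\ M_{ba}\end{pmatrix},\qquad
H_{ab}=\begin{pmatrix}h^{n}_{ab}&h^{r}_{ab}\\ h^{r}_{ba}&h^{n}_{ba}\end{pmatrix},\qquad
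G_{ab}=\begin{pmatrix}h^{tc}_{ab}&h^{gr}_{ab}\\ h^{ar}_{ba}&h^{ac}_{ba}\end{pmatrix}.
\]
The matrix $H$ holds the self and reciprocal excitation. The matrix $G$ holds turn continuation, generalized reciprocity, allied reciprocity and allied continuation. These four act on order $n$ pairs each, so they are scaled by $1/n$, as in the simulations of \citet{zhao}.

We assume that $M_{ab}>0$, that all kernels are nonnegative and continuously differentiable on $[0,T]$, and that $h^n_{ab}$ and $h^r_{ab}$ are positive there. This covers exponential kernels and sums of them. No stability condition is needed on a finite interval.

We call the collection of all events the \emph{history}. Let $P_z$ be its law given $z$, let $p_z$ be its density, and let
\[
\ell(z)=\log p_z=\sum_{i<j}\Big(\int_\TT\log\lambda^z_{ij}\,dN_{ij}-\int_\TT\lambda^z_{ij}\Big).
\]
The misclustering rate of an estimator $\hat z$ is $r=\min_\Pi n^{-1}\#\{i:\Pi(\hat z_i)\ne z_i\}$, where $\Pi$ ranges over permutations of the communities. Exact recovery means $r=0$.

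\subsection{The Contact Graph}

The \emph{contact graph} joins two nodes if they share at least one event. We write $A$ for its adjacency matrix. Neighbors and distances of nodes refer to this graph. The linear Volterra system
\begin{equation}
\label{eq:mean}
v_{ab}=\bar u_{ab}+H_{ab}*v_{ab},\qquad
\bar u_{ab}=f_{ab}+\pi_b\,G_{ab}*v_{ab},\qquad
f_{ab}=m_{ab}+\pi_a(G_{ba}*v_{ba})^\dagger
\end{equation}
has a unique continuous solution. To first order, $\rho v_{ab}$ is the mean intensity of a dyad and $\rho\bar u_{ab}$ is the intensity of its first event. Put $B_{ab}=\int_\TT\bar u_{ab}$, and let $\bar A$ be the matrix with entries $\rho B_{z_iz_j}$.

\begin{assumption}
\label{ass}
The rows of $B$ are distinct. Every permutation of the communities that preserves $\pi$ and $B$ preserves all model parameters.
\end{assumption}

The assumption lets spectral clustering find the communities roughly and match them to the parameters. It is in force throughout. We set
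\[
\eps_0=\tfrac15\min_{a\ne a'}\max_b\pi_b|B_{ab}-B_{a'b}|>0 .
\]

\subsection{Scenarios and the Error Exponent}

A \emph{conversation} is a nonempty finite set $\omega\subset\TT$, thought of as the events of one dyad. Its first event $o(\omega)$ is its \emph{opening}. The space $\Omega$ of conversations carries Lebesgue measure on time-ordered tuples. The function
\[
q_{ab}(\omega)=\exp\Big(-\int_\TT H_{ab}*\omega\Big)\prod_{x\in\omega\setminus\{o(\omega)\}}(H_{ab}*\omega)(x)
\]
is the conditional density, given the opening, of a conversation driven by $H_{ab}$ alone. For a function $u$ on $\TT$, we abbreviate $u(o(\omega))q_{ab}(\omega)$ to $uq_{ab}$. For a density $\xi$ on $\Omega$, let $\langle\xi\rangle$ be the density on $\TT$ of the event measure $\int\omega\,\xi(\omega)\,d\omega$. Then $\langle uq_{ab}\rangle$ solves $x=u+H_{ab}*x$, so $\langle\bar u_{ab}q_{ab}\rangle=v_{ab}$. Finally, let
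\[
\phi(x,y)=x\log(x/y)-x+y,\qquad D(g\,\|\,g')=\int\phi(g,g').
\]
The function $\phi$ is nonnegative, jointly convex and positively homogeneous.

Let $F=(V,E)$ be a finite connected graph, possibly a single vertex. A \emph{scenario} $s$ on $F$ consists of
\begin{itemize}
\item a function $\xi_{ib}\ge0$ on $\Omega$ with $\int|\omega|\xi_{ib}<\infty$, for each $i\in V$ and each community $b$;
\item an integrable function $y_{ij}=y_{ji}^\dagger\ge0$ on $\TT$, for each edge $\{i,j\}\in E$.
\end{itemize}
It describes a group of nodes in which $i$ holds conversations with community $b$ at density $d\,\xi_{ib}$, and each edge carries one long conversation with event density $d\,y_{ij}$. Under labels $\sigma\in\{1,\dots,K\}^V$, its \emph{cost} is
\begin{align}
J_\sigma(s)&=\sum_{i\in V}\sum_{b=1}^K D\big(\xi_{ib}\,\big\|\,\pi_b\,u^\sigma_{ib}\,q_{\sigma_ib}\big)
+\sum_{\{i,j\}\in E}D\big(y_{ij}\,\big\|\,H_{\sigma_i\sigma_j}*y_{ij}\big),
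\label{eq:cost}\\
u^\sigma_{ib}&=f_{\sigma_ib}+G_{\sigma_ib}*\Big(\langle\xi_{ib}\rangle+\sum_{j:\,\{i,j\}\in E,\ \sigma_j=b}y_{ij}\Big).
\label{eq:u}
\end{align}
The last sum in \eqref{eq:u} couples the vertices. Through it, the label of a single partner $j$ changes the rate at which $i$ contacts an entire community.

Two labelings are hard to tell apart if some scenario is cheap under both. We define
\begin{equation}
\label{eq:I}
I(F,\sigma,\sigma')=|E|-|V|+1+\inf_s\max\{J_\sigma(s),J_{\sigma'}(s)\}.
\end{equation}
The inner problem is convex. Let $I_k$ be the infimum of \eqref{eq:I} over all $F$ and all $\sigma\ne\sigma'$ that differ at no more than $k$ vertices. The \emph{error exponent} is
\[
I_*=\inf_{k\ge1}I_k .
\]

\section{Community Detection in the MULCH Model}

Call two nodes \emph{linked} if their distance is at most three. A \emph{move at $i$} changes the label of every node in a set $S\ni i$ that is connected under this relation. Its size is $|S|$. Algorithm~\ref{alg} first uses the contact graph to reduce the errors to a sparse set. It then uses the timestamps to correct them in groups. For fixed $k$ it runs in polynomial time. When all degrees are $O(\log n)$, its last stage makes a polylogarithmic number of likelihood comparisons per node.

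\begin{algorithm}[t]
\caption{Spectral Clustering with Group Likelihood Refinement}
\label{alg}
\textbf{Input:} History; model parameters; integer $k$

\textbf{Output:} Membership vector $\hat z$
\begin{algorithmic}[1]
\State Apply a constant-factor approximate $K$-means algorithm \citep{kanungo} to the rows of a best rank-$K$ approximation of $A$. Name the clusters so that their relative sizes, and their edge densities divided by $\rho$, are closest to $(\pi,B)$.
\State Repeat $\lceil\log n\rceil$ times: simultaneously give each node $i$ the label $a$ that minimizes $\max_b|\deg_b(i)/d-\pi_bB_{ab}|$, where $\deg_b(i)$ counts its neighbors with current label $b$. Call the result $\tilde z$.
\For{each node $i$}
\State List the \emph{candidates}: the labelings $w$ that differ from $\tilde z$ at no more than $k$ nodes, all within distance $6k$ of $i$.
\State Accept $w$ if every move at $i$ of size at most $2k$ strictly decreases $\ell(w)$.
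\State Set $\hat z_i=w_i$ for an accepted $w$, or $\hat z_i=\tilde z_i$ if there is none.
\EndFor
\end{algorithmic}
\end{algorithm}

\subsection{Results for General MULCH Models}

We first state the supporting results, which are proved in Appendix~\ref{app:other}. Call $z$ \emph{balanced} if each community size is within $2n^{2/3}$ of $\pi_an$. With probability $1-O(e^{-n^{1/3}})$, the true labels are balanced and stay so after any bounded number of changes. All estimates below are uniform over balanced $z$. Put
\[
\Delta^z_j=\max_{b,\pm}\ \sup_{t\le T}\Big|N^z_{j,b}([0,t]\times\{\pm\})-d\,\pi_b\int_0^tv^\pm_{z_jb}\Big|.
\]
For a constant $L$, let $\cR_z$ be the event that every node takes part in at most $Ld$ events and that $\sum_j\Delta^z_j\le nd^{4/5}$. We call such histories \emph{regular}.

\begin{lemma}
\label{lem:regular}
For every $\tau>0$ and all large enough $L$, with $P_z$-probability $1-O(n^{-\tau})$ the history is regular and $\|A-\bar A\|=o(d)$ in spectral norm.
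\end{lemma}

The next proposition shows that \eqref{eq:cost} is the correct cost. A scenario is \emph{simple} if each $\xi_{ib}$ is bounded and vanishes on conversations above some fixed size, and each $y_{ij}$ lies between two positive constants.

\begin{proposition}
\label{prop:key}
Place a fixed connected graph $F=(V,E)$ on a set of nodes, and let $\cE_F$ be the event that the contact graph induces exactly $F$ on $V$. Let $w$ range over the labelings that agree with $z$ outside $V$, and write $J_w$ for the cost under $w|_V$.
\begin{enumerate}
\item[(a)] Let $R\ll P_z$ be a law concentrated on $\cR_z\cap\cE_F$. Define a scenario $s_R$ as follows: $d\,\xi_{ib}$ is the mean density under $R$ of the conversations between $i$ and the nodes of community $b$ outside $V$, and $d\,y_{ij}$ is the mean density of $N_{ij}$. Then, uniformly in $R$ and $w$,
\[
\KL(R\,\|\,P_w)\ge\big(|E|+J_w(s_R)-o(1)\big)\,d .
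\]
\item[(b)] For every simple scenario $s$ and all large enough $L$, there is a law $R$ with density $p_R$ such that, with $R$-probability tending to one, the history lies in $\cR_z\cap\cE_F$ and
\[
\log(p_R/p_w)=\big(|E|+J_w(s)+o(1)\big)\,d\quad\text{for every }w .
\]
\item[(c)] Restricting to simple scenarios does not change the infimum in \eqref{eq:I}.
\end{enumerate}
\end{proposition}

Two more lemmas say that each atypical node has a fixed price, and that the effect of a move on the likelihood is local.

\begin{lemma}
\label{lem:price}
There is $c_0>0$, depending only on the model, such that for all $F$, $\sigma$ and $s$,
\[
J_\sigma(s)\ge c_0\,\#\Big\{i\in V:\ \max_b\Big|\int_\Omega\xi_{ib}-\pi_bB_{\sigma_ib}\Big|\ge\eps_0/2\Big\}.
\]
\end{lemma}

\begin{lemma}
\label{lem:local}
Let $w$ differ from $z$ at $o(n)$ nodes, and let $w'$ differ from $w$ on a set $S$ of bounded size. Uniformly on $\cR_z$,
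\[
\ell(w')-\ell(w)=\Xi_S(w,w')+o(d),
\]
where $\Xi_S$ is a function only of the labels of nodes within distance three of $S$ and of the events involving nodes within distance two of $S$.
\end{lemma}

We can now state the main result.

\begin{theorem}
\label{thm:main}
Under Assumption~\ref{ass}, $0<I_*<\infty$ and the following hold.
\begin{enumerate}
\item[(a)] For every large enough constant $k$, Algorithm~\ref{alg} has $\E r\le n^{-I_*+o(1)}$.
\item[(b)] Every estimator has $\E r\ge n^{-I_*-o(1)}$, even if it knows the model parameters.
\item[(c)] If $I_*>1$, the algorithm in (a) achieves exact recovery with probability tending to one. If $I_*<1$, the probability of exact recovery tends to zero for every estimator.
\end{enumerate}
\end{theorem}

The proof is in Appendices~\ref{app:upper} and~\ref{app:lower}. The upper bound uses only graphs with at most $6k$ vertices. Together with (b), this shows that $I_*$ is the smallest of finitely many convex programs.

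A graph with a cycle has $I(F,\sigma,\sigma')\ge1+c_0$ by Lemma~\ref{lem:price}, so only trees affect the threshold. Let $I_{\rm tree}$ be the infimum of \eqref{eq:I} over trees and $\sigma\neq\sigma'$. Multiplying all baselines and the scenario by $t$ multiplies every cost by $t$. Hence the model with baselines $tM_{ab}$ has its exact recovery threshold at $t=1/I_{\rm tree}$.

The exponents $I_k$ also have a statistical meaning.

\begin{proposition}
\label{prop:oracle}
(a) If all other labels are revealed, the smallest probability of mislabeling a given node is $n^{-I_1+o(1)}$.
(b) If $I_k>1$, then with probability tending to one, $\ell(z)>\ell(z')$ for every $z'\ne z$ that differs from $z$ at no more than $k$ nodes.
\end{proposition}

\subsection{Results for Specific MULCH Models}
\label{sec:specific}

\paragraph{Self and Reciprocal Excitation:}
If $G\equiv0$, we obtain the SR model of \citet{zhao}. Then $u^\sigma_{ib}=m_{\sigma_ib}$, so discarding everything except one relabeled vertex can only lower \eqref{eq:I}. Thus $I_*=I_1$, in line with the theory for independent node pairs.

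\paragraph{All Six Excitations:}
Let $\pi$ be uniform, and fix $m>0$ and $0<\eps\le1/20$. Give every block pair the kernel $H(t)=\frac{1-\eps}{2}e^{-t}\one\one^{\mathsf T}$. Call the block pair $\{a,b\}$ \emph{weak} if
\[
M_{ab}=M_{ba}=m,\qquad G_{ab}(t)=G_{ba}(t)=\frac{K\eps}{16}\,e^{-t}\,\one\one^{\mathsf T},
\]
and \emph{strong} if these parameters are all twice as large. An event has at most $1-\eps/2+o(1)$ direct offspring on average over all time, so these models are stable.

\begin{theorem}
\label{thm:gap}
\leavevmode
\begin{enumerate}
\item[(a)] Let $K=2$, with strong block pairs within communities and a weak block pair between them. For all $T\ge T_0(\eps)$ and all $m>0$,
\[
I_1\ge mT/6,\qquad I_*\le I_2\le10\,\eps\,mT .
\]
\item[(b)] For every $k\ge1$ and $\gamma\in(0,1)$, there is a stable MULCH model with exponential kernels and $K=2k+3$ that satisfies Assumption~\ref{ass} and has
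\[
I_k>1/\gamma,\qquad I_*\le I_{k+1}<\gamma .
\]
\end{enumerate}
\end{theorem}

The proof is in Appendix~\ref{app:gap}. For example, take $\eps=1/100$ and $mT=8$ in (a). With probability tending to one, the oracle test is then correct at every node, and the true labeling is a fixed point of node-wise likelihood refinement. Yet every estimator mislabels at least $n^{1/5-o(1)}$ nodes on average. In (b), the truth beats every change of at most $k$ labels, while every estimator mislabels at least $n^{1-\gamma}$ nodes on average for large $n$.

\section{Conclusion}

We have determined how accurately the communities of a MULCH model can be recovered from timestamps at logarithmic degree. Excitation within a dyad produces rare, very long conversations. Excitation between dyads lets such a conversation reshape the activity of both participants. Together they create groups of nodes whose labels are ambiguous only jointly, and these groups can set the threshold.

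Our algorithm uses the model parameters, and its constant $k$ depends on them. We have not shown that the rate is attained with estimated parameters. The regime in which $T$ grows while the activity of a node per unit time stays bounded also remains open.

\appendix

\section{Proof of Main Results}

\subsection{Proof of the Upper Bounds in Theorem \ref{thm:main}}
\label{app:upper}

The zero scenario on one vertex shows that $I_1<\infty$. At a vertex with $\sigma_i\ne\sigma'_i$, the condition in Lemma~\ref{lem:price} holds for at least one of the two labelings. Hence $I_*\ge c_0$.

Fix $\tau>I_1$ and a balanced $z$. We work on the event of Lemma~\ref{lem:regular}.

\paragraph{Atypical nodes are scattered.}
Call a node $i$ \emph{bad} if, for some $b$, its number of neighbors in community $b$ differs from $d\pi_bB_{z_ib}$ by more than $\eps_0d$. Call it \emph{good} otherwise. Applying $A-\bar A$ to the community indicator vectors shows that there are $o(n)$ bad nodes.

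Place a connected graph $F$ on a set $V$. Specify $k$ of its nodes, and for each of them a community and a sign. Consider the event that $\cR_z\cap\cE_F$ holds and these nodes are bad in the specified ways. If its probability $p$ is positive, let $R$ be $P_z$ conditioned on it, so that $\KL(R\,\|\,P_z)=-\log p$. For large $n$, the $k$ nodes satisfy the condition of Lemma~\ref{lem:price} in the scenario $s_R$. Proposition~\ref{prop:key}(a) therefore gives
\[
p\le n^{-|E|-c_0k+o(1)}.
\]
If a ball of radius $6k$ contains $k$ bad nodes, they lie in a connected induced subgraph with at most $6k^2+1$ nodes. There are at most $n^{|V|}$ placements of $F$, and $|E|\ge|V|-1$. So a regular history contains such a ball with probability at most $n^{1-c_0k+o(1)}$. We take $k>(\tau+1)/c_0$ and assume from now on that every ball of radius $6k$ contains fewer than $k$ bad nodes.

\paragraph{Spectral clustering.}
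The rank-$K$ approximation $\hat A$ satisfies $\|\hat A-\bar A\|_F^2\le8K\|A-\bar A\|^2=o(d^2)$. Since $\bar A$ has $K$ distinct rows, the matrix of fitted $K$-means centers is also within squared Frobenius distance $o(d^2)$ of $\bar A$. Distinct rows of $\bar A$ are at distance at least $cd/\sqrt n$. So all but $o(n)$ nodes have a center within one third of that distance of their own row. Each community thus has its own center, and only $o(n)$ nodes are misclustered.

With the correct names, the cluster sizes and scaled densities are within $o(1)$ of $(\pi,B)$. The chosen names therefore differ from the correct ones by a permutation that preserves $(\pi,B)$. By Assumption~\ref{ass} it preserves $\ell$ and the set of bad nodes, so we may take it to be the identity.

\paragraph{Refinement by degrees.}
Let $S_t$ be the set of good nodes that are mislabeled after $t$ rounds, so that $|S_0|=o(n)$. By the choice of $\eps_0$, a good node with fewer than $\eps_0d$ mislabeled neighbors receives its true label. Every $i\in S_{t+1}$ therefore has $(A\one_{S_t})_i\ge\eps_0d-k$. On the other hand, $(\bar A\one_{S_t})_i=o(d)$ as long as $|S_t|\le|S_0|$. Hence
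\[
|S_{t+1}|\,(\eps_0d/2)^2\le\|A-\bar A\|^2\,|S_t|,
\]
and $|S_{t+1}|\le|S_t|/3$ for large $n$. It follows that $\tilde z$ is correct at every good node.

\paragraph{Group refinement.}
Fix $\eps>0$. Call $i$ \emph{ambiguous} if some move at $i$ of size at most $2k$ turns $z$ into a labeling $z'$ with $\ell(z')\ge\ell(z)-\eps d$. We claim that $\hat z_i=z_i$ whenever $i$ is not ambiguous.

Let $w$ equal $z$ on the ball of radius $6k$ around $i$, and $\tilde z$ elsewhere. This is a candidate. For any move at $i$ of size at most $2k$, the ball contains all nodes within distance three of the moved set. By Lemma~\ref{lem:local}, the move lowers $\ell(w)$ by at least $\eps d-o(d)$. So $w$ is accepted.

Now let $w$ be a candidate with $w_i\ne z_i$. It disagrees with $z$ at no more than $2k$ nodes of the ball. Let $S$ be the component of $i$, under the linking relation, in the set of all nodes where $w$ and $z$ disagree. Then $|S|\le2k$, since a connected subset of $2k+1$ nodes containing $i$ would lie in the ball. Resetting $S$ to its true labels is thus a permitted move. It gives a labeling that agrees with $z$ within distance three of $S$. By Lemma~\ref{lem:local}, it raises $\ell$ by at least $\eps d-o(d)$. So $w$ is rejected, and the claim follows.

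\paragraph{The probability of ambiguity.}
Let $z'\ne z$ agree with $z$ outside $V$, and put
\[
p=\int_{\cR_z\cap\cE_F}\min(p_z,p_{z'}).
\]
If $p>0$, let $R$ have density $\min(p_z,p_{z'})/p$ on $\cR_z\cap\cE_F$. Both $\KL(R\,\|\,P_z)$ and $\KL(R\,\|\,P_{z'})$ are at most $-\log p$. The scenario $s_R$ does not depend on the labels in $V$, so Proposition~\ref{prop:key}(a) gives
\begin{equation}
\label{eq:overlap}
p\le n^{-(|V|-1)-I(F,\,z|_V,\,z'|_V)+o(1)} .
\end{equation}
The $P_z$-probability that $\cR_z\cap\cE_F$ holds and $\ell(z')\ge\ell(z)-\eps d$ is at most $n^\eps p$.

A move of size at most $2k$ lies in a connected induced subgraph with at most $6k$ nodes. There are at most $n^{|V|-1}$ sets $V\ni i$ of each size, and boundedly many choices of $F$ and $z'$ for each set. So the probability that the history is regular and $i$ is ambiguous is at most $n^{-I_*+\eps+o(1)}$. Therefore
\[
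\E r\le n^{-I_*+\eps+o(1)}+O(n^{-\tau}).
\]
Since $\eps$ is arbitrary, (a) follows. The first part of (c) follows from $P(r>0)\le n\,\E r$. \qed

\subsection{Proof of the Lower Bounds in Theorem \ref{thm:main}}
\label{app:lower}

By Proposition~\ref{prop:key}(c), we can choose $F$, labelings $\sigma\ne\sigma'$ and a simple scenario $s$ for which
\[
\gamma=|E|-|V|+1+\max\{J_\sigma(s),J_{\sigma'}(s)\}
\]
is as close to $I_*$ as we wish. We may assume that $J_{\sigma'}(s)\le J_\sigma(s)$. Place $F$ on nodes where a balanced $z$ equals $\sigma$, and let $z'$ be obtained by changing these labels to $\sigma'$. Proposition~\ref{prop:key}(b) gives a subset of $\cR_z\cap\cE_F$, of $R$-probability tending to one, on which
\begin{equation}
\label{eq:tie}
p_z\ge n^{-(|V|-1)-\gamma-o(1)}\,p_R,\qquad \ell(z')\ge\ell(z)-o(d).
\end{equation}

\paragraph{The misclustering rate.}
Given an estimator, let $\mathrm{Err}(z)$ be the set of mislabeled nodes under the best permutation if $r<\min_a\pi_a/4$, and the set of all nodes otherwise. Then $|\mathrm{Err}(z)|\le Cnr$. If $r$ is below this level for both $z$ and $z'$, the two best permutations coincide. So a node with $z_i\ne z'_i$ always belongs to $\mathrm{Err}(z)\cup\mathrm{Err}(z')$.

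Fix a node $i$, and consider the placements that send a given relabeled vertex of $F$ to $i$. Let $\cE'_F$ be the event that $\cE_F$ holds and all degrees are at most $Ld$. By \eqref{eq:tie},
\[
P_z\big(i\in\mathrm{Err}(z),\,\cE'_F\big)+P_{z'}\big(i\in\mathrm{Err}(z'),\,\cE'_F\big)
\ge\int_{\cE'_F}\min(p_z,p_{z'})\ge n^{-(|V|-1)-\gamma-o(1)} .
\]
Average over the labels outside $V$. Since $\sigma$ and $\sigma'$ have constant prior probability, the same lower bound holds for the unconditional probability $P(i\in\mathrm{Err},\,\cE'_F)$. There are $(1-o(1))n^{|V|-1}$ placements, and a history belongs to $\cE'_F$ for at most $(Ld)^{|V|}$ of them. Summing gives $P(i\in\mathrm{Err})\ge n^{-\gamma-o(1)}$, which proves (b).

\paragraph{Exact recovery.}
Suppose that $I_*<1$. Choose $\gamma<1$ and put $\eps=(1-\gamma)/3$. Fix a balanced $z$. Say that a placement of $F$ on nodes with labels $\sigma$ is \emph{counted} if
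\begin{itemize}
\item $\cE_F$ holds;
\item every node within distance two of $V$ takes part in at most $Ld$ events;
\item $\Xi_S(z,z')\ge-\eps d$, where $S$ is the set of relabeled nodes.
\end{itemize}
Let $X$ be the number of counted placements. By \eqref{eq:tie} and Lemma~\ref{lem:local}, $\E X\ge n^{1-\gamma-o(1)}$.

We show that $X$ concentrates. The history is the superposition of a Poisson process $\cZ$ of cascades $\zeta$, with intensity $\Lambda$; see Appendix~\ref{app:regular}. Write $j\in\zeta$ if the cascade involves node $j$, and let $|\zeta|$ be its number of events. The Poincar\'e inequality for Poisson processes \citep[Theorem 18.7]{lp} states that
\[
\operatorname{Var}X\le\E\int\big(X(\cZ+\delta_\zeta)-X(\cZ)\big)^2\,\Lambda(d\zeta).
\]
Let $X_j$ be the number of counted placements within distance two of $j$. The degree restriction gives $X_j\le d^C$ and $\sum_jX_j\le d^CX$. If a placement is counted in exactly one of $\cZ$ and $\cZ+\delta_\zeta$, then in that history $\zeta$ involves a node within distance two of it. Hence
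\[
\big(X(\cZ+\delta_\zeta)-X(\cZ)\big)^2\le d^C|\zeta|\sum_{j\in\zeta}\big(X_j(\cZ)+X_j(\cZ+\delta_\zeta)\big).
\]
Let $Y_j$ be the total size of the cascades of $\cZ$ that involve $j$. By the Mecke equation \citep[Theorem 4.1]{lp},
\[
\operatorname{Var}X\le d^C\sum_j\big(\E X_j\,\E Y_j+\E[X_jY_j]\big).
\]
The bound \eqref{eq:cascade} below gives $\E Y_j\le Cd$ and $\E[Y_j;\,Y_j>d^2]\le e^{-cd^2}$ for large $n$. Therefore $\operatorname{Var}X\le d^C(\E X+1)$, and $X\ge\E X/2$ with probability tending to one.

On $\cR_z$, each counted placement gives a labeling $z'$ whose posterior probability is at least $n^{-2\eps}$ times that of $z$. At most $d^C$ counted placements give the same $z'$. So, with probability tending to one, the posterior probability of the true labeling is at most $n^{-\eps+o(1)}$. For any estimator and any $\delta>0$,
\[
P(r=0)\le K!\,\delta+P(\text{the true labeling has posterior probability above }\delta).
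\]
The last term tends to zero, and $\delta$ is arbitrary. This proves (c). \qed

\subsection{Proof of Proposition \ref{prop:oracle}}

For (a), apply \eqref{eq:overlap} with $V=\{i\}$. It shows that maximizing the likelihood over one label errs with probability at most $n^{-I_1+o(1)}$. For the converse, repeat the proof of Theorem~\ref{thm:main}(b) with $\sigma$ and $\sigma'$ differing only at $i$. The revealed labels are then the same under $z$ and $z'$, so the argument applies to the oracle.

For (b), choose $0<\eps<I_1-1$. By \eqref{eq:overlap} and the union bound that follows it, with probability tending to one every move of size at most $k$ lowers $\ell(z)$ by more than $\eps d$. Given $z'$, split its set of changed nodes into components under the linking relation, and change them one at a time. By Lemma~\ref{lem:local}, each step lowers $\ell$ by at least $\eps d-o(d)$. \qed

\subsection{Proof of Theorem \ref{thm:gap}}
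\label{app:gap}

All block pairs share the same $q$. We use the subscripts $\mathrm w$ and $\mathrm s$ for weak and strong block pairs. The solution of \eqref{eq:mean} has equal coordinates, and with $\theta(t)=e^{-t}$ it satisfies
\begin{align*}
v_{\rm w}&=m+(1-\tfrac{3\eps}4)\,\theta*v_{\rm w},& f_{\rm w}&=m+\tfrac\eps8\,\theta*v_{\rm w},\\
v_{\rm s}&=2m+(1-\tfrac\eps2)\,\theta*v_{\rm s},& f_{\rm s}&=2m+\tfrac\eps4\,\theta*v_{\rm s}.
\end{align*}
So $v_{\rm s}\ge v_{\rm w}$, $f_{\rm s}\ge2f_{\rm w}\ge2m$ and $B_{\rm s}\ge2B_{\rm w}\ge4mT$. As $t\to\infty$,
\[
v_{\rm w}\to\frac{4m}{3\eps},\qquad v_{\rm s}\to\frac{4m}\eps,\qquad f_{\rm w}\to\frac{7m}6,\qquad f_{\rm s}\to3m .
\]
We make two calculations.

\paragraph{A relabeled vertex with unchanged partners is expensive.}
Suppose that one of the block pairs $\{\sigma_i,b\}$ and $\{\sigma'_i,b\}$ is strong and the other is weak. Suppose also that the same neighbors of $i$ in $F$ have label $b$ under $\sigma$ and under $\sigma'$. By \eqref{eq:u}, one of $u^\sigma_{ib}$ and $u^{\sigma'}_{ib}$ is at least twice the other, and both are at least $m$. We have $\phi(x,y)+\phi(x,y')\ge(\sqrt y-\sqrt{y'})^2$. So in any scenario, the $(i,b)$ terms of $J_\sigma+J_{\sigma'}$ sum to at least
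\begin{equation}
\label{eq:signal}
\frac{2T}{K}(\sqrt2-1)^2m\ge\frac{mT}{3K}.
\end{equation}

\paragraph{A long conversation can imitate a strong block pair cheaply.}
Take
\begin{equation}
\label{eq:mimic}
\xi=\frac{4m}{K}\,q,\qquad y\equiv\frac{56m}{3K\eps}.
\end{equation}
Then $\langle\xi\rangle\to4m/(K\eps)$ as $t\to\infty$. A strong block pair with $\xi_{ib}=\xi$ and no edge term in \eqref{eq:u} has $u\to3m+m=4m$. A weak block pair with $\xi_{ib}=\xi$ and one edge term $y$ has
\[
u\to\frac{7m}6+\frac m2+\frac{7m}3=4m .
\]
In both cases the vertex term of the cost is $K^{-1}\int_\TT\phi(4m,u)=o(mT)$ as $T\to\infty$. The cost of the edge is
\[
2\int_0^T\phi\big(y,(1-\eps)(1-e^{-t})y\big)\,dt=2yT\big(-\log(1-\eps)-\eps+o(1)\big).
\]
The main term is at most $yT\eps^2/(1-\eps)\le19.7\,\eps mT/K$. By homogeneity, the rates of convergence do not depend on $m$.

\paragraph{Proof of (a).}
Assumption~\ref{ass} holds because $B_{\rm s}>B_{\rm w}$ and the model is symmetric. If only one vertex is relabeled, \eqref{eq:signal} applies to both values of $b$. So $I_1\ge mT/6$.

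Now let $F$ be one edge, with $\sigma=(1,2)$ and $\sigma'=(2,1)$. Use \eqref{eq:mimic} for the edge and for every $\xi_{ib}$. Under either labeling, the edge enters the weak block pair of each endpoint. So both costs are at most $10\,\eps mT$ for large $T$.

\paragraph{Proof of (b).}
Take communities $(l,+)$ and $(l,-)$ of \emph{type} $l$, for $l=1,\dots,k+1$, and one more community $0$ of type $0$. For $1\le l\le k$, a block pair between types $l$ and $l+1$ is strong if the signs agree and weak otherwise. All other block pairs have $G=0$. Their baseline in both directions is $m/(l+2)$ between type $l$ and community $0$, and $m/2$ in the remaining cases.

The rows of $B$ are distinct. Column $0$ identifies the type, and a column of an adjacent type identifies the sign. Also, $B_{ab}$ determines the parameters of the block pair $\{a,b\}$. So Assumption~\ref{ass} holds.

Suppose that $\sigma\neq\sigma'$ differ at no more than $k$ vertices. If a vertex changes type, its baseline to community $0$ changes. The calculation behind \eqref{eq:signal} then gives $J_\sigma+J_{\sigma'}\ge c_kmT$, where $c_k>0$ depends only on $k$. Otherwise, some type in $\{1,\dots,k+1\}$ contains a relabeled vertex and some type does not, and two such types can be chosen adjacent. Then \eqref{eq:signal} applies. After decreasing $c_k$, we get $I_k\ge c_kmT$.

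For the upper bound, let $F$ be the path on $1,\dots,k+1$. Let $\sigma$ give vertex $l$ the type $l$, with alternating signs, and let $\sigma'$ reverse all signs. Use \eqref{eq:mimic} on every edge and for every strong or weak block pair. For the other block pairs take $\xi_{ib}=\pi_bm_{\sigma_ib}\,q$, which costs nothing under either labeling. Under both labelings, each weak block pair of a vertex receives exactly one edge, and no strong block pair receives any. So $I_{k+1}\le20k\eps mT/K$ for large $T$.

Finally, choose $\eps$ so that $20k\eps/K<\gamma^2c_k/2$, then choose $T$ large, and set $m=2/(\gamma c_kT)$. \qed

\section{Proofs of Other Results}
\label{app:other}

\subsection{Proof of Lemma \ref{lem:regular}}
\label{app:regular}

A \emph{cascade} is a baseline event together with all its descendants up to time $T$. The cascades form a Poisson process \citep{ho}, whose intensity we call $\Lambda$. Let $\zeta(j)$ be the number of events of $\zeta$ that involve $j$, and recall that $Y_j$ is the total size of the cascades that involve $j$. For some $\kappa>0$,
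\begin{equation}
\label{eq:cascade}
\int\zeta(j)\,e^{\kappa|\zeta|}\,\Lambda(d\zeta)\le Cd,\qquad \E e^{\kappa Y_j}\le e^{Cd}.
\end{equation}
To see this, replace every $M_{ab}$ and every kernel by a common constant upper bound. This only adds and enlarges cascades, and it makes the nodes exchangeable. The expected number of cascades is then $O(nd)$. Each size is dominated by that of a Yule process with bounded rate at time $T$, which is geometric. The first bound follows by symmetry, and the second by the exponential formula for Poisson processes.

By \eqref{eq:cascade}, for large $L$ all nodes have at most $Ld/2$ events with probability $1-O(n^{-\tau})$.

Taking expectations in \eqref{eq:model} gives the system \eqref{eq:mean} with $\pi$ perturbed by $O(n^{-1/3})$. By Gronwall's inequality, $N_{ij}$ has mean density $\rho(v_{z_iz_j}+O(n^{-1/3}))$. Restricting $t$ to an even grid of $\lceil d\rceil$ points changes $\Delta_j^z$ by $O(1)$. So, up to $O(n)$, the sum $\sum_j\Delta^z_j$ is a maximum of at most $(Cd)^n$ variables of the form
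\[
\sum_{\zeta\in\cZ}g(\zeta)-\int g\,d\Lambda,\qquad|g(\zeta)|\le2|\zeta| .
\]
By \eqref{eq:cascade}, each has cumulant generating function at most $Ct^2nd$ for small $t$. It exceeds $nd^{3/4}$ with probability at most $e^{-cn\sqrt d}$. A union bound gives $\sum_j\Delta^z_j\le2nd^{3/4}$ with probability $1-O(n^{-\tau})$. The history is thus regular with room to spare.

For the spectral bound, construct the history by thinning independent unit Poisson processes on $\TT\times[0,\infty)$, one for each dyad \citep{bm}. Let $W=\{j:\Delta^z_j>d^{9/10}\}$. On $\cR_z$ we have $|W|=o(n)$, and every unopened dyad has intensity at most $C\rho$. If neither of its nodes is in $W$, integration by parts shows that its intensity is within $\delta\rho$ of $\rho\bar u_{z_iz_j}$, where $\delta=Cd^{-1/10}$.

Let $A^-$, $A^+$ and $A^{\circ}$ record which dyads have a Poisson point below $\rho(\bar u-\delta)$, $\rho(\bar u+\delta)$ and $C\rho$, respectively. On $\cR_z$,
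\[
|A_{ij}-A^-_{ij}|\le(A^+_{ij}-A^-_{ij})+A^{\circ}_{ij}\,1\{i\in W\text{ or }j\in W\}.
\]
Each of the three graphs has independent edges with probabilities $O(\log n/n)$. By Theorem 5.2 of \citet{lr}, each is within $C\sqrt d$ of its mean in spectral norm, with probability $1-n^{-\tau}$. The spectral norm of a matrix is at most that of any matrix dominating its absolute entries. Hence
\[
\|A-\bar A\|\le C\big(\sqrt d+\delta d+d\sqrt{|W|/n}\,\big)=o(d). \tag*{\qed}
\]

\subsection{Proof of Proposition \ref{prop:key}}

Call a dyad \emph{inner} if it is an edge of $F$, and \emph{outer} if it has exactly one node in $V$. On $\cR_z$, every dyad satisfies
\begin{equation}
\label{eq:small}
c\rho\le\lambda^w_{ij}-H_{w_iw_j}*N_{ij}\le C\rho,
\end{equation}
and $H_{w_iw_j}*N_{ij}\ge c$ after its opening. For an outer dyad with $i\in V$ and $z_j=b$, the intensity up to the opening is $\rho(U^w_{ib}+\psi^w_{ij})$, where
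\[
U^w_{ib}=f_{w_ib}+G_{w_ib}*N^w_{i,b}/d,\qquad
\psi^w_{ij}=\Big(G_{bw_i}*\big(N^w_{j,w_i}/d-\pi_{w_i}v_{bw_i}\big)\Big)^\dagger .
\]
Changing the labels on $V$ changes $\sum_j\Delta_j$ by $O(d)$. So integration by parts gives $\sum_j\|\psi^w_{ij}\|_\infty=o(n)$. Since only $O(d)$ dyads at $i$ ever open, we have uniformly on $\cR_z$ and on $\TT$
\begin{equation}
\label{eq:open}
\sum_{j\notin V:\,z_j=b}\lambda^w_{ij}\,1\{\{i,j\}\text{ is unopened}\}=(1+o(1))\,d\,\pi_b\,U^w_{ib}.
\end{equation}

\paragraph{Proof of (a).}
Let $\tilde P$ be obtained from $P_w$ by two changes. After their opening, inner and outer dyads have intensity exactly $H_{w_iw_j}*N_{ij}$. Up to their opening, inner dyads have intensity $1$ in each direction. By \eqref{eq:small}, on $\cR_z\cap\cE_F$ the first change alters the log-likelihood by $O(\rho d)$, and the second raises it by $|E|\,d+O(\log d)$. So
\begin{equation}
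\label{eq:tilde}
\KL(R\,\|\,P_w)=\KL(R\,\|\,\tilde P)+|E|\,d+o(d).
\end{equation}

Under $\tilde P$, an outer conversation evolves on its own once it has opened. We may therefore regard all of it as a single marked point, revealed at the time of its opening. This is a one-to-one recoding of the history. Under $\tilde P$, the mark $\omega$ on an unopened outer dyad has intensity $\lambda^w_{ij}(o(\omega))\,q_{w_ib}(\omega)$.

The likelihood formula for marked point processes \citep{jacod} gives
\[
\KL(R\,\|\,\tilde P)=\E_R\int\phi(\lambda^R,\tilde\lambda),
\]
where $\lambda^R$ and $\tilde\lambda$ are the intensities of the recoded process under the two laws, and the integral runs over all times and marks. We keep only the inner and outer dyads. For each value of $\omega$ or $x\in\TT$, we apply Jensen's inequality to the expectation and, for outer dyads, to the sum over $j$ in a community. Note that $\E_R\lambda^R$ is the mean density of points under $R$.

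Since $U^w_{ib}$ is affine in the history, $\E_RU^w_{ib}$ is exactly the function $u^w_{ib}$ of the scenario $s_R$. By \eqref{eq:open}, the outer dyads between $i$ and community $b$ contribute at least
\[
d\,D\big(\xi_{ib}\,\big\|\,(1+o(1))\pi_bu^w_{ib}q_{w_ib}\big)
=d\,D\big(\xi_{ib}\,\big\|\,\pi_bu^w_{ib}q_{w_ib}\big)+o(d).
\]
The error is uniform because both densities have bounded mass.

On an inner dyad, $\E_R\tilde\lambda$ lies between $d\,H*y$ and $d\,H*y+1$. Its contribution is therefore at least
\[
d\,D(y\,\|\,H*y)-d\int_\TT y\log\Big(1+\frac1{d\,H*y}\Big).
\]
Let $Y(t)=\int_0^t(y^++y^-)$. Then $Y\le L$ and $H*y\ge cY$. The last integral is thus at most $\int_0^L\log(1+1/(c\,d\,x))\,dx=o(1)$. Adding the contributions and using \eqref{eq:tilde} proves (a).

\paragraph{Proof of (b).}
Under $R$, generate the dyads that meet $V$ independently, as follows.
\begin{itemize}
\item An inner dyad is a Poisson process with intensity $d\,y_{ij}$. The other dyads inside $V$ are empty.
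\item An outer dyad between $i$ and community $b$ carries a conversation with density $\rho\,\xi_{ib}/\pi_b$, and is empty with the remaining probability.
\end{itemize}
Given these, the remaining dyads evolve with the intensities $\lambda^z$.

This history can be obtained from one drawn under $P_z$ in two steps. First delete the events that involve $V$, together with their descendants. Then add the prescribed events, together with their descendants along the remaining dyads. By \eqref{eq:cascade} and the law of large numbers, each step affects at most $Cd$ events with probability tending to one. Given the room to spare in Appendix~\ref{app:regular}, $R(\cR_z\cap\cE_F)\to1$ for large $L$. We split $\log(p_R/p_w)$ into three parts. All limits are in $R$-probability.

\emph{Inner dyads.} By \eqref{eq:small}, an inner dyad with events $N$ contributes
\[
d+\sum_{x\in N\setminus\{o(N)\}}\log\frac{d\,y(x)}{(H*N)(x)}-d\int y+\int H*N+O(\log d).
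\]
We have $H*N/d\to H*y$ uniformly. For fixed $\delta>0$, the law of large numbers therefore applies to the events after time $\delta$. There are at most $C\delta d$ earlier events, and at the $l$th of them $H*N$ is of order $l-1$. They contribute $O(d\,\delta\log(1/\delta))$ to the sum. Letting $\delta\to0$, the total is $(1+D(y\,\|\,H*y)+o(1))\,d$.

\emph{Outer dyads.} By \eqref{eq:small} and \eqref{eq:open}, the dyads between $i$ and community $b$ contribute
\[
\sum_{j:\,N_{ij}\ne0}\log\frac{\xi_{ib}(N_{ij})}{\pi_b\,(U^w_{ib}+\psi^w_{ij})(o(N_{ij}))\;q_{w_ib}(N_{ij})}
-d\int\xi_{ib}+d\,\pi_b\int U^w_{ib}+o(d).
\]
On $\cR_z$, removing $\psi^w_{ij}$ changes a summand by at most $C\min(1,|\psi^w_{ij}|)$, evaluated at the opening. The process $\psi^w_{ij}$ is predictable, and under $R$ the opening has intensity at most $C\rho$. The sum of these bounds thus has expectation at most
\[
C\rho\,\E_R\sum_j\min(1,\|\psi^w_{ij}\|_\infty)=o(d).
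\]
Also, $U^w_{ib}\to u^w_{ib}$ uniformly. By the law of large numbers, the contribution is $d\,D(\xi_{ib}\,\|\,\pi_bu^w_{ib}q_{w_ib})+o(d)$.

\emph{Remaining dyads.} These contribute
\[
\sum\int\log\frac{\lambda^z}{\lambda^w}\,(dN-\lambda^z\,dx)+\sum D(\lambda^z\,\|\,\lambda^w).
\]
Condition on the dyads that meet $V$. There are $O(d)$ outer conversations, each of bounded size. So $\lambda^z-\lambda^w$ vanishes except on $O(nd)$ of the remaining dyads, where it is $O(1/n)$. Both intensities are at least $c\rho$. The first sum is a martingale. Its variance and the second sum are both $O(nd\cdot n^{-2}/\rho)=O(1)$. This part is therefore $o(d)$, which proves (b).

\paragraph{Proof of (c).}
Given a scenario, put
\[
\xi^{Q}=\min(\xi,Q)\,1\{|\omega|\le Q\},\qquad y^{Q}=\min(y,Q)+1/Q .
\]
We show that every finite cost converges as $Q\to\infty$. The functions \eqref{eq:u} converge uniformly and are bounded below. Also, $\phi(\xi^Q,\eta)\le\phi(\xi,\eta)+\eta$ for every $\eta$. So the vertex terms converge by dominated convergence.

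For an edge, with $Y$ as in the proof of (a),
\[
D(y\,\|\,H*y)=\int(y\log y-y+H*y)-\int_0^{Y(T)}\log x\,dx-\int y\log\frac{H*y}{Y}.
\]
A finite cost makes $y\log y$ integrable, so the first two terms converge. In the third term, the logarithm is uniformly bounded and converges pointwise where $Y>0$. Since $y^Q\to y$ in $L^1$ and $y=0$ almost everywhere on $\{Y=0\}$, this term also converges. \qed

\subsection{Proof of Lemma \ref{lem:price}}

Define the local cost of a vertex $i$ as the sum of its $K$ vertex terms and the terms of its incident edges. The local costs add up to at most $2J_\sigma$. It therefore suffices to show the following: if the local cost of $i$ is at most $\delta^2$, with $\delta$ small, then $|\int\xi_{ib}-\pi_bB_{\sigma_ib}|\le C\delta$ for all $b$, where $C$ depends only on the model. We use the inequality
\begin{equation}
\label{eq:dual}
\phi(x,y)\ge gx-(e^g-1)y,\qquad g\in\mathbb R .
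\end{equation}

Let $\bar h$ bound all entries of $H$, and take $g(t)=e^{-8\bar ht}$. Then $e^g-1\le2g$, and $\int_\TT2g\,(H*y)\le\frac12\int_\TT gy$. So $D(y\,\|\,H*y)\ge c\|y\|_1$. The edges at $i$ thus have total mass at most $C\delta^2$.

Write $a=\sigma_i$, $u=u^\sigma_{ib}$ and $\eta=\pi_buq_{ab}$. Domination by a Yule process gives $\int e^{\kappa|\omega|}\eta\le C\|u\|_\infty$. Take $g=\delta|\omega|\operatorname{sign}(\xi_{ib}-\eta)$ in \eqref{eq:dual}. For small $\delta$ this gives
\[
\int|\omega|\,|\xi_{ib}-\eta|\le\delta^{-1}\Big(\delta^2+\int(e^g-1-g)\,\eta\Big)\le C\delta(1+\|u\|_\infty).
\]
Substituting these two bounds into \eqref{eq:u}, we obtain
\[
u=f_{ab}+\pi_b\,G_{ab}*\langle uq_{ab}\rangle+O\big(\delta(1+\|u\|_\infty)\big)
\]
uniformly on $\TT$. The function $\bar u_{ab}$ solves the same Volterra equation without the error term. By Gronwall's inequality, $\|u-\bar u_{ab}\|_\infty\le C\delta(1+\|u\|_\infty)$, and hence $\|u-\bar u_{ab}\|_\infty\le C\delta$ for small $\delta$. Therefore $\int\xi_{ib}=\pi_b\int u+O(\delta)=\pi_bB_{ab}+O(\delta)$. \qed

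\subsection{Proof of Lemma \ref{lem:local}}

The intensity at an event of the dyad $\{i,j\}$ depends only on the events of $i$ and $j$, and on the labels of $i$, $j$ and their neighbors. It changes only if $i$ or $j$ is within distance one of $S$. Since $i$ and $j$ are adjacent, the change in the log-intensity terms of $\ell$ has the stated form exactly.

The integrated intensity equals
\[
\rho T\sum_{i\ne j}M_{w_iw_j}+\sum_{i<j}\ \sum_{x\in N_{ij}}\Big(\chi(x,w_i,w_j)+\frac1n\sum_{l\ne i,j}\chi'(x,w_i,w_j,w_l)\Big),
\]
where $\chi$ and $\chi'$ are sums of integrals of the kernels. They are bounded and continuously differentiable in time. A term changes only if $i$, $j$ or $l$ lies in $S$.

Consider first the terms with $i$ or $j$ in $S$. They involve the baselines and the $O(d)$ events at $S$. Replacing the empirical distribution of the labels by $\pi$ in the sums over all nodes costs $o(d)$, and leaves a function of the stated form.

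The other terms have $l\in S$. For each value $a$ of its label, they add up to
\[
\frac1n\sum_{i<j}\sum_{x\in N_{ij}}\chi'(x,w_i,w_j,a)+o(1).
\]
Replacing $w$ by $z$ alters $o(nd)$ summands. Since $\sum_j\Delta^z_j=o(nd)$, integration by parts shows that the result is $d$ times a constant determined by $a$ and the model, plus $o(d)$. This also has the stated form. \qed

\end{document}
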